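\documentclass[prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsfonts,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Absence of spontaneous replica symmetry breaking between replicas with
independent Gaussian sources: a necessary and sufficient one-replica criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider systems with bounded fields and Gaussian quenched disorder, in which
replica symmetry is explicitly broken by independent white-noise sources of
arbitrarily small fixed amplitude. We prove that the overlap of two such replicas
is exponentially concentrated at a nonrandom value if and only if a single replica
has no long-range order along patterns that depend regularly on the disorder. No
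symmetry, geometry or mean-field structure is assumed. The criterion holds for all
Ising spin glasses with centered Gaussian couplings of bounded variance per site,
uniformly down to zero temperature. For short-range models such as the random field
$O(N)$ model, in any dimension and at positive temperature, concentration holds in
the absence of ordinary long-range order, which can always be arranged by an
arbitrarily weak nonrandom interaction. In these two classes, at positive
temperature and in a Gaussian random field, the limit of equal sources gives the
smallest mean overlap that many replicas can have in the standard scheme. It lies
below the Edwards--Anderson parameter exactly when replica symmetry is
spontaneously broken, in the sense of a singular response to a coupling between
replicas.
\end{abstract}

\maketitle

\section{Introduction}

Replicas enter the theory of disordered systems in two ways. In the standard
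scheme all copies feel the same source. A glass phase then appears as a
spontaneous replica symmetry breaking (RSB): the overlap of two copies has no
definite value, and an infinitesimal coupling between them changes it by a finite
amount \cite{PV}. In the scheme used by the functional renormalization group (FRG)
\cite{LW,TT}, each copy has its own source. The symmetry is then broken
explicitly, and one looks for a singularity when the sources are made equal.

The two schemes have been compared in detail for elastic manifolds at large $N$
\cite{BBM,LW,LMW}, where the explicit scheme is found to describe the most distant
states of the Parisi solution. Mouhanna and Tarjus \cite{MT} asked whether such a
relation holds beyond mean field, in particular for spin glasses and for the random
field $O(N)$ model, in which RSB had been proposed \cite{MY}. Under regularity
assumptions, they showed that one and the same replicon operator controls the onset
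of the instability in both schemes. This leaves two questions about the region
beyond the instability. Does explicit breaking really give the two-replica order
parameter a definite value, as the expansion in free replica sums presupposes? If
it does, what does this value say about the standard scheme?

Rigorous work on the first question goes under the name of chaos. For mixed
$p$-spin models it was started by Chatterjee \cite{Ch09}, and extended to external
fields by Chen \cite{Chen} and to odd interactions by Eldan \cite{Eld20}. These
extensions use the Parisi formula. In zero field, chaos under a change of the
couplings is known for the Edwards--Anderson (EA) model \cite{Ch23} and for even
short-range and diluted models \cite{CKS}. For general systems, thermal
fluctuations of the overlap are known to be small at fixed disorder and sources
\cite{Ch09,CP}. This does not exclude fluctuations from sample to sample, a
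dependence on boundary conditions, or a singular response to a coupling. At equal
sources, the overlap of the random field Ising model is self-averaging \cite{Ch15}.
For the EA model in a random field, see Refs.~\cite{IS,ALMP}, which reach different
assessments; we do not rely on either.

The purpose of this article is to answer both questions for Gaussian disorder and
white-noise sources. The main result, Theorem~\ref{main}, says that the only
obstruction to a definite overlap is a long-range order that can be seen in a
\emph{single} replica. It applies to any system with bounded fields, and the
replicas share exactly the same disorder. We then show that the obstruction never
occurs in centered Gaussian Ising spin glasses with bounded variance per site,
whatever the interaction graph (Theorem~\ref{sg}). In short-range models at positive
temperature, we reduce it to order in a local spin observable, and show that an
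arbitrarily weak nonrandom interaction removes it (Theorem~\ref{lat}). For both
classes we identify the limit of equal sources at positive temperature and fixed
total variance of the random field (Theorem~\ref{lim}). Spatially uniform sources
are not treated.

The proof rests on two steps. By a reciprocity relation, noise in the sources alone
makes any kink of the source-averaged free energy robust against a change of
\emph{all} the disorder. Such a kink can then be carried along a quarter of a circle
in the space of samples, to an independent sample, where it becomes a one-replica
order parameter. We borrow the rotation method of Maurey and Pisier \cite{Pis}, and
the use of the Gaussian width of a set of gradients from Eldan \cite{Eld18}. In the
applications we use that the disorder, conditioned on a spin configuration, has a
log-concave law. This observation, and its combination with gauge symmetry, come
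from recent work on spin glass free energies; see Refs.~\cite{BM,ALMP} and the
references therein.

The article is organized as follows. Section~II defines the setting, and
Section~III studies the free energy averaged over the source. Section~IV contains the
main theorem. Section~V gives the applications and Section~VI some concluding
remarks. Short-range models are treated in Appendix~A, and perturbations of the
couplings in Appendix~B.

\section{Replicas with independent sources}

\subsection{Setting}

We consider a sequence of systems of volume $V\to\infty$. Each consists of a finite
nonzero measure $\pi$ on configurations $\sigma$, which contains all nonrandom
interactions, and of two measurable maps $X,\chi$ into finite-dimensional Euclidean
spaces, with
\begin{equation}
|X(\sigma)|\le L,\qquad |\chi(\sigma)|\le 1 .
\end{equation}
A \emph{white} vector is a centered Gaussian vector with covariance $V^{-1}$ times
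the identity. The quenched disorder is a white vector $z$ coupled to $X$, and a
source $J$ is coupled to $\chi$:
\begin{equation}
F(z,J)=\frac1{\beta V}\ln\int e^{\beta V[z\cdot X(\sigma)+J\cdot\chi(\sigma)]}\,d\pi(\sigma).
\end{equation}
The function $F$ is jointly convex, $L$-Lipschitz in $z$ and $1$-Lipschitz in $J$.
Replica $a$ has the source $J_a=\delta w^a$, where the $w^a$ are white and independent
of each other and of $z$. Given $z$ and the sources, the $\sigma^a$ are drawn
independently from their Gibbs measures. We write $\chi^a=\chi(\sigma^a)$ and
\begin{equation}
R_{ab}=\chi^a\cdot\chi^b .
\end{equation}
The standard example is $\chi=\sigma/\sqrt V$. Then $R_{12}$ is the site overlap, and
the source is a Gaussian field of variance $\delta^2$ on each site.

We assume $\beta\ge\beta_0$. The positive numbers $L,\delta,\beta_0$ are fixed, and
everything else may depend on $V$. Brackets denote thermal averages, while $\Prob$ and
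$\E$ refer to all the randomness.

Fix a seminorm on the disorder such that
$\sup_\sigma|z\cdot X(\sigma)|\le\|z\|\le L|z|$. Any such choice is allowed. A
\emph{regular pattern} is a sequence of maps $p$ from the disorder to the space of
sources with
\begin{equation}
|p(z)|\le2,\qquad |p(z)-p(\tilde z)|\le C\|z-\tilde z\|^{1/2},
\label{reg}
\end{equation}
where $C$ is independent of $V$. Uniform and staggered magnetizations are of the form
$p\cdot\chi$ with $p$ constant.

\subsection{Self-averaging}

A sequence of events is \emph{negligible} if its probability is at most $e^{-cV}$ for
some $c>0$ and all large $V$. A uniformly bounded sequence of random variables $O$ is
\emph{sharp} if $\{|O-\E O|>\eps\}$ is negligible for every $\eps>0$. Finite sums of
sharp variables are sharp. So is a bounded variable that, for every $\eps$, is within
$\eps$ of a sharp one outside a negligible event.

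We use three classical facts \cite{Led,BLM}.

(T1) If a law has density proportional to $e^{-V|x|^2/2-G(x)}$ with $G$ convex, then
$\E e^{s(f-\E f)}\le e^{s^2/2V}$ for every $1$-Lipschitz $f$. The same holds for the
uniform law on $\{\pm1\}^V$ with the normalized Hamming distance. By conditioning, it
holds with $e^{s^2/V}$ on a product of two such spaces, with the sum of the distances.

(T2) Define the \emph{width} of a bounded set $D$ as $\E\sup_{v\in D}\eta\cdot v$,
with $\eta$ white. A set of width $\omega$ contains an $\eps$-net whose cardinality
$M$ obeys $\ln M\le CV\omega^2/\eps^2$, with $C$ universal (Sudakov).

(T3) For two laws $Q,P$ with relative entropy $H(Q|P)$, one has
$\E_Qf\le H(Q|P)+\ln\E_Pe^f$. Shifting $\delta w$ by a vector $\xi$ costs a relative
entropy $V|\xi|^2/2\delta^2$.

If $H(Q|P)=o(V)$, a variable that is sharp under $P$ has the same mean under $Q$ up to
$o(1)$. To see this, apply (T3) to $cV$ times the indicator of a negligible event.

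\begin{lemma}\label{conc}
On a space as in (T1), let $\psi$ be bounded, and uniformly continuous on the
complement of a negligible event, with bound and modulus independent of $V$. Then
$\psi$ is sharp. If there is no exceptional event, the constants depend only on $\eps$,
the bound and the modulus.
\end{lemma}

\begin{proof}
Let $A_+$ and $A_-$ be the sets of nonexceptional points where $\psi$ is at least,
respectively at most, its median. Both have probability at least $1/4$ for large $V$.
The distance to $A_\pm$ is $1$-Lipschitz and vanishes on $A_\pm$, so by (T1) its mean
is $O(V^{-1/2})$. It therefore exceeds a given positive number only on a negligible
event. Uniform continuity gives concentration at the median, hence at the mean.
\end{proof}

Sharpness has a thermodynamic meaning. Let $O$ be a uniformly bounded function of the
configurations of finitely many replicas, with equal or distinct sources, and with no
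explicit dependence on disorder or sources. Put
\begin{equation}
\Phi_V(s)=\frac1V\E\ln\langle e^{sVO}\rangle,\qquad
q^+(O)=\lim_{s\downarrow0}\limsup_{V}\frac{\Phi_V(s)}s,\qquad q^-(O)=-q^+(-O).
\label{qpm}
\end{equation}

\begin{lemma}\label{thermo}
At fixed $\beta$, $q^+(O)$ is the infimum of the $q$ for which $\{O>q\}$ is negligible.
Moreover $O$ is sharp if and only if
$\lim_{s\downarrow0}\limsup_V[\Phi_V(s)+\Phi_V(-s)]/s=0$.
\end{lemma}

\begin{proof}
If $\{O>q\}$ is negligible, Jensen's inequality gives $\limsup_V\Phi_V(s)\le sq$ for small
$s>0$. Conversely, $V^{-1}\ln\langle e^{sVO}\rangle$ is Lipschitz in the white vectors,
uniformly in $V$. By (T1) it is at most $\Phi_V(s)+s\eps$ outside a negligible event.
The Gibbs weight of $\{O>\Phi_V(s)/s+2\eps\}$ is then at most $e^{-s\eps V}$. For the
last claim, apply this to $\pm(O-\E O)$, for which $\Phi_V\ge0$.
\end{proof}

Thus $R_{12}$ is sharp exactly when an infinitesimal composite source $K_{12}$,
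conjugate to $R_{12}$, has no finite effect. This is what we mean by the absence of
spontaneous RSB between the two replicas.

\section{Free energy averaged over the source}

Averaging over the source at fixed disorder gives
\begin{equation}
W(z,\xi)=\E_wF(z,\delta w+\xi),\qquad m(z,\xi)=\nabla_\xi W(z,\xi)=\E_w\langle\chi\rangle .
\end{equation}
The size of a kink of $W$ in the direction $p$, at resolution $\lambda>0$, is measured by
\begin{equation}
k_\lambda(z,p)=\frac{W(z,\lambda p)+W(z,-\lambda p)-2W(z,0)}{\lambda}.
\label{kink}
\end{equation}
This is nonnegative and nondecreasing in $\lambda$. As a function of $p$ it is convex,
differentiable and $2$-Lipschitz, and it vanishes at $0$. Also
\begin{equation}
k_\lambda(z,p)\le p\cdot[m(z,\lambda p)-m(z,-\lambda p)],\qquad
|k_\lambda(z,p)-k_\lambda(\tilde z,p)|\le\frac4\lambda\|z-\tilde z\| .
\label{kprop}
\end{equation}
The second bound degenerates as $\lambda\to0$. The next two lemmas give a substitute
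that does not.

\begin{lemma}\label{width}
Let $Y$ be a measurable vector-valued function of the source with $|Y|\le B$, and let
$\bar Y(\xi)=\E_wY(\delta w+\xi)$. The set $\{\bar Y(\xi):|\xi|\le s\}$ has width at most
$Bs/\delta$.
\end{lemma}

\begin{proof}
By (T3), for $\gamma>0$, all $\eta$ and all $|\xi|\le s$,
\[
\gamma\,\eta\cdot\bar Y(\xi)\le\frac{Vs^2}{2\delta^2}+\ln\E_we^{\gamma\eta\cdot Y(\delta w)} .
\]
By Jensen's inequality the last term has mean at most $\gamma^2B^2/2V$ over $\eta$.
Choose $\gamma=Vs/\delta B$.
\end{proof}

\begin{lemma}\label{recip}
Let $p(z)$ be any measurable map with $|p|\le1$, and let $\eta$ be white and independent
of $z$. For all $\lambda>0$ and $\phi\ge0$,
\begin{equation}
\E k_\lambda(z\cos\phi+\eta\sin\phi,\,p(z))\ge\E k_\lambda(z,p(z))-\frac{2L\phi}\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $z_\phi=z\cos\phi+\eta\sin\phi$. Its derivative $\dot z_\phi$ is white and independent
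of $z_\phi$. With $\bar X(z,\xi)=\nabla_zW(z,\xi)=\E_w\langle X\rangle$, we have
\[
-\frac d{d\phi}k_\lambda(z_\phi,p(z))\le\frac1\lambda\sup_{|p|\le1}\,
(-\dot z_\phi)\cdot\big[\bar X(z_\phi,\lambda p)+\bar X(z_\phi,-\lambda p)-2\bar X(z_\phi,0)\big].
\]
Condition on $z_\phi$. The last term has mean zero, and by Lemma~\ref{width} each of the
first two contributes at most $L/\delta$. Integrate over $\phi$.
\end{proof}

We also need a regular way of choosing a gradient near a kink. The proximal map of
convex analysis provides one.

\begin{lemma}\label{prox}
Let $k\ge0$ be convex, differentiable and $2$-Lipschitz, with $k(0)=0$, and let $|p|\le2$.
Let $\xi$ minimize $k(\xi)+|\xi-p|^2/2$, let $e$ be the minimum, and put
$v=p-\xi=\nabla k(\xi)$. Then $|\xi|\le2$, $|v|\le2$, $0\le e\le4$, and $v$ is
$1$-Lipschitz in $p$. Moreover
\begin{equation}
k(p)\le4|v|,\qquad k(\zeta)\ge v\cdot\zeta-4\quad\text{for all }\zeta.
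\label{p1}
\end{equation}
If $k'$ is another such function, and $v',e'$ are defined with the same $p$, then
\begin{equation}
|v-v'|^2\le2\sup|k-k'|,\qquad\text{and}\qquad |v-v'|^2\le2(e-e')\ \text{ if } k'\le k .
\label{p2}
\end{equation}
\end{lemma}

\begin{proof}
When $p$ varies, $\Delta p=\Delta\xi+\Delta v$ and $\Delta\xi\cdot\Delta v\ge0$ by convexity.
Hence $\xi$ and $v$ are $1$-Lipschitz, and both vanish at $p=0$. Also $e\le k(p)\le4$.
Convexity gives $k(p)\le k(\xi)+2|v|\le v\cdot\xi+2|v|$ and
$k(\zeta)\ge v\cdot(\zeta-\xi)$, which prove Eq.~(\ref{p1}). Each minimized function
exceeds its minimum by at least half the squared distance to its minimizer. Using this
for both functions gives the first part of Eq.~(\ref{p2}), and using it for $k'$ gives
the second.
\end{proof}

\section{Stability considerations}

We can now state the main result.

\begin{theorem}\label{main}
In the setting of Section~II, the following are equivalent.
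\begin{enumerate}
\item[(a)] The one-replica order parameter $p(z)\cdot\chi^1$ is sharp for every regular
pattern $p$.
\item[(b)] $W$ has no kink in any direction:
$\displaystyle\lim_{\lambda\downarrow0}\limsup_V\E\sup_{|p|\le1}k_\lambda(z,p)=0$.
\item[(c)] The overlap $R_{12}$ is sharp.
\end{enumerate}
When they hold, $\chi^1\cdot U\chi^2$ is sharp for every sequence of nonrandom matrices $U$
of operator norm at most $1$.
\end{theorem}

The last statement covers composite sources with any bounded momentum dependence. The
difficult implication is from (a) to (b). In (b) the direction may depend on the
sample in an arbitrary way, as the local magnetizations of a glassy state do, whereas (a)
only involves regular patterns.

\subsection{The overlap in the absence of a kink}

\begin{lemma}\label{approx}
Assume (b). For every $\eps>0$ there is a regular pattern $\tilde m$, with $|\tilde m|\le1$,
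such that
\begin{equation}
\{|Y\cdot(\chi^2-\tilde m(z))|>\eps\}\quad\text{is negligible}
\label{star}
\end{equation}
for every random vector $Y$, $|Y|\le1$, that is independent of $\sigma^2$ given $z$.
\end{lemma}

\begin{proof}
Write $m=m(z,0)$. Fix $\lambda$ such that $\E\sup_{|p|\le1}k_\lambda\le\eps$ for large $V$.
By Eq.~(\ref{kprop}) and (T1), the supremum is at most $2\eps$ outside a negligible set of
$z$. For the remaining $z$, convexity gives
\begin{equation}
0\le\frac{W(z,\lambda p)-W(z,0)}\lambda-p\cdot m\le2\eps\qquad(|p|\le1).
\label{lin}
\end{equation}
Fix such $z$ and $p$. The function $[F(z,\delta w+\lambda p)-F(z,\delta w)]/\lambda$ is
$(2\delta/\lambda)$-Lipschitz in $w$. It is therefore at most $p\cdot m+3\eps$, except with
probability $e^{-V\eps^2\lambda^2/8\delta^2}$. When this bound holds, the Gibbs weight of
$\{p\cdot(\chi-m)>4\eps\}$ is at most $e^{-\beta_0\lambda\eps V}$. Taking $p=\pm Y$ shows
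that $\{|Y\cdot(\chi^2-m)|>4\eps\}$ is negligible.

Let $-\tilde m(z)$ minimize $W(z,\lambda\xi)/\lambda+|\xi|^2/2$. Then $|\tilde m|\le1$. As in
Eq.~(\ref{p2}), $|\tilde m(z)-\tilde m(\tilde z)|^2\le2\|z-\tilde z\|/\lambda$, so $\tilde m$
is regular. By Eq.~(\ref{lin}), $-\tilde m$ minimizes $\xi\cdot m+|\xi|^2/2$ to within
$2\eps$, so $|\tilde m-m|\le2\sqrt\eps$. This proves the claim with $4\eps+2\sqrt\eps$ in
place of $\eps$.
\end{proof}

\subsection{Transport of a kink to an independent sample}

Suppose that (b) fails. Since $k_\lambda$ is monotone in $\lambda$, there are $c_0>0$, a
subsequence of volumes, numbers $\lambda_V\to0$ and measurable maps $p_0$ with
\begin{equation}
|p_0|\le1,\qquad \E k_{\lambda_V}(z,p_0(z))\ge2c_0 .
\label{start}
\end{equation}
We show that $p_0$ can be traded for a regular pattern.

\begin{lemma}\label{transport}
If (b) fails, there are $c>0$, numbers $\mu_V\to0$ and a regular pattern $p$ such that
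$\E k_{\mu_V}(z,p(z))\ge c$ along a subsequence.
\end{lemma}

\begin{proof}
\emph{The path.} For an integer $\nu\ge2$, put $\theta=\pi/2\nu$ and define
$\phi\in[0,\pi/2]$ by $\cos\phi=\cos^\nu\theta$. Then $\phi\to0$ as $\nu\to\infty$. This is
the key point: $\nu$ aligned rotations by $\theta$ lead to an independent sample, while
$\nu$ independent ones hardly change the sample. Fix $\nu$ such that
$2L\phi/\delta\le c_0$.

Let $z,z'$ be independent and white. For $0\le j\le\nu$ put
\[
y_j=z'\cos j\theta+z\sin j\theta,\qquad \eta_j=-z'\sin j\theta+z\cos j\theta .
\]
Then $y_0=z'$, $y_\nu=z$ and $y_{j+1}=y_j\cos\theta+\eta_j\sin\theta$, where $y_j$ and $\eta_j$
are independent and white. Define
\[
Tf(y)=\E_\eta f(y\cos\theta+\eta\sin\theta),\qquad k^{(j)}_\lambda=T^{\nu-j}k_\lambda ,
\]
where $T$ acts on the disorder at fixed $p$. The $k^{(j)}_\lambda$ have all the properties
listed after Eq.~(\ref{kink}), with $m^{(j)}=T^{\nu-j}m$ in place of $m$.

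We construct by induction measurable maps $p_j(z,z')$ and numbers $c_j>0$. Each $p_j$
obeys Eq.~(\ref{reg}) in $z$, with a constant independent of $z'$ and $V$, and along a
subsequence
\begin{equation}
\liminf_V\E k^{(j)}_\mu(y_j,p_j)\ge c_j\qquad\text{for every }\mu>0 .
\label{ind}
\end{equation}
For $j=0$ take $p_0(z')$, which does not depend on $z$. The operator $T^\nu$ is the average
over a rotation by $\phi$. Hence Eq.~(\ref{ind}) follows from Eq.~(\ref{start}) and
Lemma~\ref{recip}.

\emph{Candidates for $p_{j+1}$.} Assume Eq.~(\ref{ind}) for some $j<\nu$. For
$\lambda\in\{1,\frac12,\frac13,\dots\}$, apply Lemma~\ref{prox} to
$k^{(j)}_\lambda(y_j,\cdot)$ at the point $p_j$, and call the results $v_\lambda$ and
$e_\lambda$. By Eqs.~(\ref{kprop}) and (\ref{p2}), a change $\Delta z$ at fixed $z'$ changes
$v_\lambda$ by at most $|\Delta p_j|+(8\|\Delta z\|/\lambda)^{1/2}$. Thus $v_\lambda$ has the
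required regularity for each fixed $\lambda$. Equation~(\ref{p1}) and the identity
$k^{(j)}_\mu(y,v)=(\lambda/\mu)k^{(j)}_\lambda(y,\mu v/\lambda)$ give
\begin{equation}
\liminf_V\E|v_\lambda|^2\ge\frac{c_j^2}{16},\qquad
k^{(j)}_\mu(y_j,v_\lambda)\ge|v_\lambda|^2-\frac{4\lambda}\mu .
\label{norm}
\end{equation}

\emph{Passing from $y_j$ to $y_{j+1}$.} For a fixed vector $v$, $k^{(j)}_\mu(y_j,v)$ is the
mean of $k^{(j+1)}_\mu(y_{j+1},v)$ given $y_j$. The vector $v_\lambda$ also depends on
$\eta_j$. However, it belongs to the set
\[
D=\big\{m^{(j)}(y_j,\lambda\xi)-m^{(j)}(y_j,-\lambda\xi):\ |\xi|\le2\big\},
\]
which depends on $y_j$ alone. By Lemma~\ref{width}, $D$ has width at most $4\lambda/\delta$.
Condition on $y_j$, and take an $\eps$-net of $D$ of cardinality $M$ as in (T2). The function
$k^{(j+1)}_\mu(y_{j+1},v)$ is $2$-Lipschitz in $v$ and $(4L/\mu)$-Lipschitz in $\eta_j$. The
bound on the maximum of $M$ variables that follows from (T1) yields
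\[
\E_{\eta_j}\sup_{v\in D}\big[k^{(j)}_\mu(y_j,v)-k^{(j+1)}_\mu(y_{j+1},v)\big]
\le4\eps+\frac{4L}\mu\sqrt{\frac{2\ln M}V}.
\]
For $\eps=\lambda^{1/4}$ this is at most $C_\mu\lambda^{1/4}$, with $C_\mu$ independent of $V$
and $\lambda$. With Eq.~(\ref{norm}) we obtain
\begin{equation}
\E k^{(j+1)}_\mu(y_{j+1},v_\lambda)\ge\E|v_\lambda|^2-\frac{4\lambda}\mu-C_\mu\lambda^{1/4}.
\label{step}
\end{equation}

\emph{One $\lambda$ for all $\mu$.} Pass to a subsequence along which
$\bar e_\lambda=\lim_V\E e_\lambda$ exists for all our $\lambda$. These limits are
nonnegative and nondecreasing in $\lambda$. We can thus fix $\lambda$ such that
$\bar e_\lambda-\bar e_{\lambda'}\le\frac12(c_j^2/64)^2$ for all $\lambda'\le\lambda$. By
Eq.~(\ref{p2}),
\[
\limsup_V\E|v_\lambda-v_{\lambda'}|\le c_j^2/64 .
\]
Apply Eq.~(\ref{step}) to $\lambda'$, and use the Lipschitz bound to replace $v_{\lambda'}$ by
$v_\lambda$ on the left. Letting first $V\to\infty$ and then $\lambda'\to0$ gives
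\begin{equation}
\liminf_V\E k^{(j+1)}_\mu(y_{j+1},v_\lambda)\ge\frac{c_j^2}{16}-\frac{c_j^2}{32}
\qquad\text{for every }\mu>0 .
\label{next}
\end{equation}
The induction continues with $p_{j+1}=v_\lambda$ and $c_{j+1}=c_j^2/32$.

\emph{End of the path.} For $j=\nu$, Eq.~(\ref{ind}) allows us to choose $\mu_V\to0$ with
$\E k_{\mu_V}(z,p_\nu(z,z'))\ge c_\nu/2$ for large $V$ in the subsequence. Since $z'$ is
independent of $z$, the same inequality holds for some fixed value of $z'$. This value
defines the regular pattern $p$, which we set to zero outside the subsequence.
\end{proof}

\subsection{Proof of equivalence}

(a)$\Rightarrow$(b). Suppose that (b) fails, and take $p,\mu_V$ from
Lemma~\ref{transport}. Let $\E_\pm$ refer to a replica whose source is shifted by
$\pm\mu_Vp(z)$. These laws have relative entropy at most $2V\mu_V^2/\delta^2=o(V)$ with
respect to the original one. For $\psi=p(z)\cdot\chi$, Eq.~(\ref{kprop}) gives
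$\E_+\psi-\E_-\psi\ge c$ along a subsequence. Hence $\psi$ is not sharp.

(b)$\Rightarrow$(a). By Eq.~(\ref{star}) with $Y=p(z)/2$, the variable $p\cdot\chi^2$ is within
$2\eps$ of $p\cdot\tilde m$ outside a negligible event. The latter is sharp by
Lemma~\ref{conc}.

(b)$\Rightarrow$(c), and the last statement. By Eq.~(\ref{star}) with $Y=U^T\chi^1$, the
variable $\chi^1\cdot U\chi^2$ is within $\eps$ of $\chi^1\cdot U\tilde m(z)$ outside a
negligible event. The latter is sharp by (a).

(c)$\Rightarrow$(b). Suppose that Eq.~(\ref{start}) holds, and put
$m_\pm=m(z,\pm\lambda_Vp_0(z))$. Then $\E|m_+-m_-|\ge2c_0$ by Eq.~(\ref{kprop}). Shift each of
the two sources by $\pm\lambda_Vp_0(z)$, at an entropy cost $o(V)$. If $R_{12}$ is sharp, the
means of $m_+\cdot m_+$, $m_+\cdot m_-$ and $m_-\cdot m_-$ all equal $\E R_{12}+o(1)$. Then
$\E|m_+-m_-|^2\to0$, a contradiction. This completes the proof of Theorem~\ref{main}.\qed

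\section{Spin glasses, random field models and the limit of equal sources}

\subsection{Spin glasses}

Let $\sigma\in\{\pm1\}^V$ and $\sigma_A=\prod_{x\in A}\sigma_x$. Here $A$ runs over any finite
family of nonempty sets of sites, with repetitions allowed. Consider
\begin{equation}
-H_a(\sigma)=\sum_Ac_Ag_A\sigma_A+\delta\sum_Ad_Ag^a_A\sigma_A,\qquad
R_{12}=\frac1V\sum_Ad_A^2\,\sigma_A^1\sigma_A^2 ,
\label{sgH}
\end{equation}
where all $g_A,g^a_A$ are independent standard Gaussian variables. The coefficients are
nonrandom and satisfy
\begin{equation}
\sum_{A\ni x}c_A^2\le L^2,\qquad\sum_{A\ni x}d_A^2\le1\qquad\text{for every site }x.
\label{var}
\end{equation}
This includes short-range, long-range and mean-field models, with odd or even interactions,
several species, and centered Gaussian fields. The site overlap corresponds to $d_A=1$ on
single sites and $d_A=0$ otherwise. Sources on bonds give the link overlap.

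\begin{theorem}\label{sg}
For every $\eps>0$ there are $c>0$ and $V_0$, depending only on $\eps,\delta,L,\beta_0$, such
that every model (\ref{sgH})--(\ref{var}) with $V\ge V_0$ and $\beta_0\le\beta\le\infty$
satisfies
\[
\Prob\big(|R_{12}-\E R_{12}|>\eps\big)\le e^{-cV}.
\]
\end{theorem}

\begin{proof}
We verify (a) for an arbitrary sequence of such models with finite $\beta$. Take
$X=(c_A\sigma_A)/\sqrt V$, $\chi=(d_A\sigma_A)/\sqrt V$ and
$\|z\|=\max_\sigma|z\cdot X(\sigma)|$. For configurations at normalized Hamming distance
$\rho$, Eq.~(\ref{var}) gives $|\Delta X|\le2L\sqrt\rho$ and $|\Delta\chi|\le2\sqrt\rho$.

Put $\hat z_A=\sigma_Az_A$ and $\hat w_A=\sigma_Aw_A$. The free energy is invariant under this
gauge transformation. With $\mathbf 1$ the all-plus configuration, the joint density of
$(\sigma,\hat z,\hat w)$ is therefore proportional to
\[
\exp\Big\{-\tfrac V2(|\hat z|^2+|\hat w|^2)
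+\beta V\big[\hat z\cdot X(\mathbf 1)+\delta\hat w\cdot\chi(\mathbf 1)-F(\hat z,\delta\hat w)\big]\Big\}.
\]
Thus $\sigma$ is uniform and independent of $(\hat z,\hat w)$. Since $F$ is convex, (T1) applies
to this product law for every $\beta$.

Let $\mathcal G$ be the event that $|z\cdot(X(\tau)-X(\tau'))|\le2|X(\tau)-X(\tau')|$ for all
configurations $\tau,\tau'$. Its complement has probability at most $2\cdot4^Ve^{-2V}$, so it is
negligible. The event is gauge invariant. Consequently, for two points of $\mathcal G$,
\[
\|\Delta z\|\le4L\sqrt\rho+L|\Delta\hat z| .
\]
For a regular pattern, $p(z)\cdot\chi(\sigma)$ is thus uniformly continuous on $\mathcal G$ as a
function of $(\sigma,\hat z,\hat w)$. Lemma~\ref{conc} gives (a), and Theorem~\ref{main} gives (c).

If the constants were not uniform, there would be models with $V_i\ge i$ and deviation
probabilities above $e^{-V_i/i}$. This would contradict (c) for that sequence. The case
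$\beta=\infty$, with the uniform law on ground states, follows by letting $\beta\to\infty$ at
fixed $V$.
\end{proof}

The restriction $\delta>0$ is needed: at $\delta=0$ the conclusion fails for the
Sherrington--Kirkpatrick model at low temperature.

\subsection{Short-range models without gauge symmetry}

Let $\Lambda$ be a centered cube of $V$ sites in $\mathbb Z^d$. The spins $\sigma_x$ lie in the
unit ball of $\mathbb R^N$, with any a priori probability measure. Write $\tau_x$ for
translations, and consider
\begin{equation}
-H_a=\sum_x\Big[X_0(\tau_x\sigma)+\sum_{i=1}^{r}g_{i,x}X_i(\tau_x\sigma)+h^a_x\cdot\sigma_x\Big],
\label{latH}
\end{equation}
where only terms supported in $\Lambda$ are kept. The $X_i$ are Lipschitz functions of the
spins in a finite set containing the origin. The field of replica $a$ is
\begin{equation}
h^a_x=\sqrt{t\Delta}\;g_x+\sqrt{(1-t)\Delta}\;g^a_x,\qquad \Delta>0,\quad0\le t\le1 ,
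\label{field}
\end{equation}
and all the $g$'s are independent and standard Gaussian. The first term in Eq.~(\ref{field}) is
part of the common disorder. The second is the source, with $\delta^2=(1-t)\Delta$. The law of
one replica does not depend on $t$, and $t=1$ is the standard scheme. Examples are the random
field $O(N)$ model and the EA model with a ferromagnetic bias or a uniform field. We put
$u_V(t)=\E R_{12}$, with $\chi=\sigma/\sqrt V$.

Let $f_1,f_2,\dots$ enumerate the monomials in the spin components. We say that there is
\emph{no ordinary long-range order} if
\begin{equation}
O=\frac1V\sum_xc_xf_i(\tau_x\sigma)
\label{O}
\end{equation}
is sharp for every $i$ and all nonrandom $c_x\in[-1,1]$, which may depend on $V$. By
Lemma~\ref{thermo}, this says that the averaged free energy of one replica has no kink under any
of these nonrandom perturbations. The condition excludes ferromagnetic or modulated order and
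first-order coexistence. It mentions neither a second replica nor the disorder of the sample.

\begin{theorem}\label{lat}
Consider the model (\ref{latH}) in any dimension, at fixed $0<\beta<\infty$.
\begin{enumerate}
\item[(i)] Assume that there is no ordinary long-range order, and let $t<1$. Then $R_{12}$ is
sharp and $u_V(t)$ has a limit $u(t)$. For almost every disorder and pair of sources, the overlap
in $\Lambda$ converges to $u(t)$ almost surely under \emph{every} product of infinite-volume Gibbs
states of the two replicas.
\item[(ii)] Make no assumption on order, and let $\eps_i>0$ be any summable sequence. There are
nonrandom coefficients $|c_{i,x}|\le\eps_i$, depending on $V$ but not on $t$, such that after
adding $\sum_{i,x}c_{i,x}f_i(\tau_x\sigma)$ to each $-H_a$ there is no ordinary long-range order,
and $R_{12}$ is sharp for every $t<1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~A. Some assumption is needed in (i). In the ferromagnetic phase of the
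random field Ising model \cite{BK} the magnetization is not sharp, so by Theorem~\ref{main}
neither is $R_{12}$.

\subsection{Limit of equal sources}

Fix $0<\beta<\infty$. Consider either a spin glass with couplings as in
Eqs.~(\ref{sgH})--(\ref{var}), whose source term is replaced by the site fields (\ref{field}), or a
model covered by part (i) or (ii) of Theorem~\ref{lat}. Expanding the local magnetizations in
Hermite polynomials of the field shows that $u_V(t)$ is a power series in $t$, with nonnegative
coefficients of sum at most $1$. We work along any sequence of volumes on which $u_V$ converges on
$[0,1)$. Its limit $u$ is analytic and nondecreasing, so the explicit scheme has no singularity
before $t=1$.

Now take $n\ge2$ replicas in the standard scheme, $t=1$. Let $\bar R_n$ be the mean of $R_{ab}$ over
pairs $a<b$, and put $q_n^\pm=q^\pm(\bar R_n)$. These are the overlaps selected by an infinitesimal
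attraction or repulsion between replicas. In particular $q_2^+$ is the EA parameter as defined in
Ref.~\cite{vEG}, and spontaneous RSB means $q_2^-<q_2^+$. The large-$n$ limit of $q_n^-$ is close in
spirit to the multi-samplable overlaps of Subag \cite{Sub}.

\begin{theorem}\label{lim}
Under these assumptions, let $u_*=\lim_{t\uparrow1}u(t)$. Then
\begin{equation}
u_*-\frac{1-u_*}{n-1}\le q_n^-\le u_*,\qquad
\frac{q_2^+-q_2^-}2\le q_2^+-u_*\le q_2^+-q_2^- .
\label{limeq}
\end{equation}
Hence $u_*=\lim_{n\to\infty}q_n^-$, and replica symmetry is spontaneously broken if and only if
$u_*<q_2^+$.
\end{theorem}

\begin{proof}
Let $\Phi_V^t$ be the function (\ref{qpm}) for $\bar R_n$ with the fields (\ref{field}). Jensen's
inequality gives $\Phi^t_V(s)\ge su_V(t)$ for all real $s$. The Lipschitz bound in the fields gives
$|\Phi_V^t-\Phi_V^1|\le Cn\sqrt{1-t}$, with $C$ independent of $V$. Hence
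$\liminf_V\Phi^1_V(s)\ge su_*$, so that $q_n^-\le u_*\le q_n^+$.

For the other bounds, fix $t<1$ and $\eps>0$. Since $R_{12}$ is sharp at this $t$,
Lemma~\ref{approx} applies. Use it with $Y=\chi^1$ and with $Y=\tilde m$. Outside a negligible event,
a single replica satisfies
\[
|\chi\cdot\tilde m-u(t)|\le2\eps,\qquad\big||\tilde m|^2-u(t)\big|\le3\eps .
\]
Now give all $n$ replicas the same field $h^1$. They have the law of the standard scheme, and each
of them obeys these bounds. Thus $S_{ab}=(\chi^a-\tilde m)\cdot(\chi^b-\tilde m)$ satisfies
\begin{equation}
|S_{ab}-R_{ab}+u(t)|\le7\eps\qquad\text{for all }a,b
\label{S}
\end{equation}
outside a negligible event. From $\sum_{a,b}S_{ab}\ge0$ and $R_{aa}\le1$ we get
$\bar R_n\ge u(t)-[1-u(t)]/(n-1)-14\eps$. Apply Lemma~\ref{thermo}, and let $\eps\to0$ and $t\to1$.
This proves the lower bound on $q_n^-$.

Finally, put $s=q_2^+-u(t)+8\eps>0$. By Lemma~\ref{thermo} and Eq.~(\ref{S}),
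$\Prob(S_{12}>s)\le e^{-cV}$ for large $V$. For every positive integer $j$,
$\E S_{12}^j=\E|\langle(\chi-\tilde m)^{\otimes j}\rangle|^2\ge0$. For odd $j$ and $s'>s$ this gives
\[
s'^{\,j}\,\Prob(S_{12}<-s')\le s^j+4^je^{-cV}.
\]
Taking $j$ close to a small multiple of $V$ shows that $\{S_{12}<-s'\}$ is negligible. Therefore
$q_2^-\ge u(t)-s-7\eps$. In the limit, $q_2^++q_2^-\ge2u_*$. Together with $q_2^-\le u_*$, this is the
second part of Eq.~(\ref{limeq}).
\end{proof}

\section{Discussion}

The relation between the two schemes found in Ref.~\cite{MT} concerns the onset of an instability.
The results above hold on both sides of it. For Gaussian disorder and white-noise sources, a definite
two-replica order parameter exists as soon as one-replica order has been dealt with. Each replica may
still be in a glass phase, but the multiplicity of its states has no effect on its overlap with a
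replica that has another source. Theorem~\ref{lim} shows that the explicit scheme selects the most
distant states, as was found for manifolds at large $N$. It also shows that the gap between this limit
and the EA parameter equals the RSB order parameter $q_2^+-q_2^-$ to within a factor of $2$.

Three limitations should be stressed. First, the FRG is usually run with uniform sources, whereas our
proof needs independent noise in Lemma~\ref{width}. We prove nothing about the cusp for uniform
sources. Second, we have no useful estimate of the exponential rates as $\delta\to0$. Third, we do not
decide whether RSB occurs in any given finite-dimensional model. Under the assumptions of
Theorem~\ref{lim}, we show that this question is equivalent to a comparison of $u_*$ with the EA
parameter.

\appendix

\section{Proof for short-range models}

We prove Theorem~\ref{lat}. The model fits Section~II with
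$z=(g_{i,x},g_x)/\sqrt V$. We take for $L^2$ a bound on the sum of the squared sup norms of the
components of $X$, and put $\|z\|=L|z|$. In the first two subsections we allow an added interaction
as in part (ii), assume that there is no ordinary long-range order, and fix $t<1$.

\subsection{Reduction to local patterns}

For $\ell$ a power of $2$, divide $\Lambda$ into tiles along the grid of mesh $\ell$. A Gaussian
variable with index $x$ is assigned to the tile of $x$. The \emph{cut model} is obtained by deleting
all interaction terms that meet several tiles. This changes the energy per site by at most
\[
\kappa_\ell(z)=\kappa_\ell^0+\frac CV\sum_{\text{deleted}}|g_{i,x}| ,
\]
where $\kappa^0_\ell$ accounts for the nonrandom terms. For each local function, a fraction $O(1/\ell)$
of its translates is deleted. Since $\sum_i\eps_i<\infty$, it follows that
$\limsup_V\E\kappa_\ell\to0$ as $\ell\to\infty$. By (T1), for any $\eps>0$ the event
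$\{\kappa_\ell>\eps\}$ is negligible once $\ell$ is large.

Call a pattern \emph{local} if, for some fixed $\ell$, its components in each tile depend on $z$ only
through the variables of that tile. We claim that the $p_j$ in Lemma~\ref{transport} can be chosen
local. This is clear for $p_0(z')$.

Suppose that $p_j$ is local, and choose $\lambda$ as before. Let $v_\lambda^\ell$ be defined like
$v_\lambda$, but in the cut model, with $\ell$ at least the tile size of $p_j$. It is regular for the
same reason as $v_\lambda$. In the cut model $k^{(j)}_\lambda$ is a sum over tiles, so the minimization
splits and $v_\lambda^\ell$ is local. As a difference of two magnetizations, it has site components of
length at most $2/\sqrt V$. By Eq.~(\ref{p2}),
$\E|v_\lambda-v_\lambda^\ell|^2\le8\E\kappa_\ell/\lambda$. For large fixed $\ell$, Eq.~(\ref{next}) thus
holds for $v_\lambda^\ell$ with right-hand side $c_j^2/64$. This proves the claim.

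By the argument for (a)$\Rightarrow$(b), it now suffices to show that $\psi=p(z)\cdot\chi$ is sharp when
$p$ is regular and local, with site components at most $2/\sqrt V$.

\subsection{Reduction to nonrandom observables}

For all large $\ell$ we can write $\psi=V^{-1}\sum_B\psi_B$. Here $\psi_B$ depends only on the spins and
disorder in the tile $B$, and $|\psi_B|\le2\ell^d$. Let $\Prob^\ell$ be the one-replica law of
$(z,w,\sigma)$ in the cut model, and put $O_\ell(\sigma)=\E^\ell[\psi\,|\,\sigma]$.

Given $\sigma$, the law of $(z,w)$ under $\Prob^\ell$ satisfies (T1), because the energy is affine in
$(z,w)$ and the logarithm of the partition function is convex. Lemma~\ref{conc} gives
$\Prob^\ell(|\psi-O_\ell|>\eps)\le e^{-cV}$ for large $V$, with $c$ \emph{independent of} $\ell$. On the
other hand, $d\Prob/d\Prob^\ell\le e^{2\beta V\kappa_\ell}$. Fix $\ell$ so large that
$\{\kappa_\ell>c/4\beta\}$ is negligible. Then $\{|\psi-O_\ell|>\eps\}$ is negligible under $\Prob$ too.

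The tiles are independent under $\Prob^\ell$, so $O_\ell=V^{-1}\sum_BO_B(\sigma_B)$ with nonrandom
functions $O_B$. Let $g$ be the vector of the standard Gaussian variables of $B$. Its conditional law
depends on $\sigma_B$ only through a factor $e^{\beta g\cdot Y(\sigma_B)}$, where $Y$ is Lipschitz
uniformly in $B$ and $V$. The gradient of $O_B$ with respect to $Y$ is $\beta$ times the conditional
covariance of $\psi_B$ and $g$. By (T1) its norm is at most $2\beta\ell^d$.

The $O_B$ are thus uniformly bounded and uniformly Lipschitz. By compactness and the Weierstrass
theorem, they are approximated to any given accuracy by polynomials from a fixed finite list. Incomplete
tiles contribute $o(1)$. Hence $O_\ell$ is uniformly approximated by finite linear combinations of
observables (\ref{O}), and is sharp. So $\psi$ is sharp, (b) holds, and $R_{12}$ is sharp.

\subsection{Infinite volume and selection of a phase}

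We complete part (i). For $O=R_{12}$, the functions $\Phi_V(s)$ converge. Indeed, in the cut model they
are averages over identically distributed tiles up to $o(1)$, and the cutting error vanishes as
$\ell\to\infty$. By sharpness, $su_V\le\Phi_V(s)\le s(u_V+\eps)$ for small $s>0$ and large $V$. Hence
$u_V(t)$ converges.

By Markov's inequality and the Borel--Cantelli lemma, almost surely the Gibbs weight of
$\{|R_{12}-u(t)|>\eps\}$ is at most $e^{-cV}$ for all large $V$, for some $c>0$. The marginal on $\Lambda$
of any infinite-volume Gibbs state has density at most $e^{2\beta S}$ with respect to the Gibbs measure
of (\ref{latH}). Here $S$ is the sum of the sup norms of the terms that cross the boundary, and
$S=o(V)$ almost surely. The weights are therefore summable for all pairs of states at once. A second
use of the Borel--Cantelli lemma, for rational $\eps$, proves (i).

For part (ii), let $\mathcal F(c)$ be the mean of $(\beta V)^{-1}\ln Z$ for one replica with the added
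interaction. It does not depend on $t$. Maximize the continuous function
\[
\mathcal F(c)-\frac1V\sum_{i,x}\frac{c_{i,x}^2}{2\eps_i}
\]
over the compact product of the intervals $|c_{i,x}|\le2\eps_i$. Since
$|\partial\mathcal F/\partial c_{i,x}|\le1/V$, a maximizer $c$ satisfies $|c_{i,x}|\le\eps_i$. Let $c'$
involve a single monomial $f_i$, with coefficients in $[-1,1]$. For $0<s\le\eps_i$, maximality gives
\[
\mathcal F(c+sc')+\mathcal F(c-sc')-2\mathcal F(c)\le s^2/\eps_i .
\]
By Lemma~\ref{thermo} there is no ordinary long-range order. The preceding subsections then show that
$R_{12}$ is sharp for every $t<1$.\qed

\section{Perturbation of the couplings}

At positive temperature, no source conjugate to the spins is needed if all the disorder is perturbed.

\begin{theorem}\label{bond}
Let $-H_a=\sum_Ac_A(\sqrt t\,g_A+\sqrt{1-t}\,g_A^a)\sigma_A$, with $c_A$ as in Eq.~(\ref{var}). For fixed
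$0\le t<1$ and $0<\beta<\infty$, the site overlap is sharp.
\end{theorem}

Chen, Kim and Sen asked whether site chaos holds on deterministic $3$-uniform hypergraphs
(Ref.~\cite{CKS}, Sec.~1.5, Problem~1). Theorem~\ref{bond} answers this for Gaussian couplings, the
continuous perturbation and positive temperature, with chaos understood as concentration at a nonrandom
value. We do not claim that this value is zero.

\begin{proof}
Take $\chi=\sigma/\sqrt V$. For $0\le r\le1$, let a replica have disorder $rz+\sqrt{1-r^2}\,w$ and no
source, and put $W_r(z,\xi)=\E_wF(rz+\sqrt{1-r^2}\,w,\xi)$. The gauge argument of Theorem~\ref{sg} proves
(a) for each $r$. Lemma~\ref{approx} holds with the Lipschitz constant $2L/\lambda$ in place of
$2\delta/\lambda$, so (b) still implies (c). It remains to prove (b) for $W_{\sqrt t}$. The sources were
used at three points in the proof that (a) implies (b), and we replace each of them.

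First, choose $\nu$ with $\cos^\nu\theta\ge\sqrt t$, and put $r=\sqrt t/\cos^\nu\theta$. Then
$W_{\sqrt t}=T^\nu W_r$. A failure of (b) for $W_{\sqrt t}$ directly gives Eq.~(\ref{ind}) at $j=0$, for
the functions $k_\lambda$ built from $W_r$.

Second, we bound the width of $D$. Each $v\in D$ is a gradient of $k^{(j)}_\lambda(y_j,\cdot)$ at a point
of norm at most $2$, so it obeys the second inequality of Eq.~(\ref{p1}). Take $\zeta=s\eta/\lambda$ there,
with $\eta$ white. Jensen's inequality gives $\E_\eta k^{(j)}_\lambda(y_j,s\eta/\lambda)\le\beta s^2/\lambda$.
The width is thus at most $\beta s+4\lambda/s$, which equals $4\sqrt{\beta\lambda}$ for the best $s$. This
suffices for Eq.~(\ref{step}). Hence the conclusion of Lemma~\ref{transport} holds for $W_r$.

Third, for the resulting pattern put $\psi=p(z)\cdot\chi$. For fixed $\mu$ and large $V$ in the subsequence,
monotonicity and Jensen's inequality give
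\[
c\le\E k_\mu(z,p(z))\le\frac{\ln\E e^{\mu\beta V\psi}+\ln\E e^{-\mu\beta V\psi}}{\mu\beta V}.
\]
Since $\psi$ is sharp, the right side tends to zero when $V\to\infty$ and then $\mu\to0$. This is a
contradiction.
\end{proof}

\end{document}
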